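\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Rnv}{R^{\mathrm{nv}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Naive updating is nearly minimax in sparse Bayesian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When attributes are missing for unknown reasons, conditioning on the observed values alone (naive updating) cannot be justified observation by observation. We prove that in sparse Bayesian networks it is nevertheless a nearly optimal way to classify. Let $\eps$ be the largest probability of error when at most $k$ of $n$ attributes are missing at random. For a general prior, an unrestricted mechanism that hides $k$ attributes can raise the error of every classifier to $\binom nk\eps$. For networks of bounded treewidth and bounded cardinalities, and for fixed $k$, we show that no mechanism raises the error of naive updating above $O(\eps\log^k(n/\eps))$. For networks of bounded degree, we obtain an explicit bound that does not involve $n$, the cardinalities of the attributes, or the entries of the tables. Up to a constant factor per missing attribute, no classifier has a better guarantee on this class. The same inequality yields a credal classifier that retains the true class with a prescribed probability under every mechanism, and that rarely suspends judgement when $\eps$ is small. Finally, we show that small tables cannot replace sparsity: with binary variables and four parents per node, one missing attribute can multiply the error of every classifier by $\exp(\Omega(\sqrt{\log n}))$.
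\end{abstract}
\keywords{Incomplete observations, missing at random, naive updating, conservative updating, minimax risk, Bayesian networks, treewidth, credal classification.}
\maketitle

\section{Introduction}
Consider a patient who undergoes a thousand medical tests. If the patient is healthy, all results are negative. If the patient is ill, each result is positive with probability $0.02$, independently of the others. The two cases are equally likely \emph{a priori}. One result fails to reach us, and the other $999$ are negative. \emph{Naive updating} conditions on these $999$ results and declares the patient healthy. This is correct if the last result is \emph{missing at random} (MAR) \cite{rubin}. But perhaps the only positive result has been suppressed. When nothing is known about the mechanism that hides results, the \emph{conservative updating rule} of De Cooman and Zaffalon \cite{cz} examines both completions of the evidence, finds that they lead to opposite diagnoses, and suspends judgement. It does so for every healthy patient with a missing result.

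Let us now count how often naive updating goes wrong. Under MAR, an ill patient is declared healthy with probability at most $0.98^{999}\approx1.7\cdot10^{-9}$. Under the most harmful mechanism that hides one result, this happens whenever at most one result is positive, which has probability about $3.6\cdot10^{-8}$. The mechanism has a thousand results to choose from, yet it multiplies the error by only $21$. This is roughly the logarithm of the reciprocal of the error. We shall see that a bound of this kind holds in every sparse Bayesian network.

The case against naive updating is well established. Shafer \cite{shafer} showed that conditioning presupposes a protocol. Gr\"unwald and Halpern \cite{gh03} showed how restrictive the conditions are under which the protocol may be ignored. De Cooman and Zaffalon \cite{cz} proved that with an unknown mechanism, coherence leads to the naive posterior only in trivial cases. Their rule was later combined with partial MAR assumptions by Zaffalon and Miranda \cite{zm}, and classifying with it is NP-hard in general \cite{az}. These works concern what may be believed \emph{given a particular observation}. They leave open how much is lost, over all the cases an expert system meets, by assuming MAR when it is false, and how much of this loss any other rule could avoid.

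The difference between the two viewpoints is analysed in \cite{gh11}. From the second one, Van Ommen \emph{et al.}\ \cite{ommen} characterise the minimax updating rules. Mansour, Rubinstein and Tennenholtz \cite{mrt} and Feige, Mansour and Schapire \cite{fms} give algorithms that approximate such rules, and the minimax error for two classes is the value of a matching or transport problem \cite{fms,bcm}. Globerson and Roweis \cite{gr} train linear classifiers against the deletion of attributes. For independent and identically distributed data, there is a precise theory of robust tests, from Huber \cite{huber} to recent work on deleted samples \cite{vpj}. This literature constructs special robust rules. We know of no earlier result for Bayesian networks that compares the worst-case error of the \emph{unmodified} rule with its error under MAR, beyond the union bound over all patterns of missing values.

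We give such a comparison in Section~\ref{sec:main}, after fixing notation in Section~\ref{sec:basic}. Suppose there are $K$ classes and $n$ attributes, at most $k$ of which are hidden. Let $\eps$ be the largest error under MAR, let $R^*$ be the minimax error over all mechanisms, and let $\Rnv$ be the worst-case error of naive updating. Then
\begin{equation*}
\eps\leq R^*\leq\Rnv\leq2K^2\eps\left[60(\Delta+1)\left(1+\frac1k\log\frac1\eps\right)\right]^k,
\end{equation*}
where $\Delta$ is the largest number of attributes in the Markov blanket of an attribute. Networks with nodes of high degree need a different argument. For polytrees, networks of bounded treewidth and other sparse networks, with tables of bounded size and $k$ fixed, we prove that
\begin{equation*}
\Rnv=O\bigl(K^2\eps\log^k(n/\eps)\bigr).
\end{equation*}
In both cases the mechanism may see all the attributes and even the class, and the probabilities in the tables may be arbitrarily extreme. The union bound gives a factor of order $n^k$ instead, and for general priors that factor is attained. Section~\ref{sec:main} also derives a credal classifier whose validity needs no assumption on the mechanism, not even a bound on $k$.

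The two bounds are proved in Sections~\ref{sec:degree} and~\ref{sec:sparse}. In Section~\ref{sec:limits} we show that no classifier improves on the order of the first bound, that the second cannot be freed of $\log n$, and that neither extends to all networks with small tables. Section~\ref{sec:conclusions} lists the questions that remain. The two longest arguments are in the appendices.

\section{Basic notions}
\label{sec:basic}

\subsection{Observations and mechanisms}
We consider a class variable $C$ with $K\geq2$ values, and a vector $X$ of $n$ attributes, each with at most $r$ values. The prior is a mass function $p(c,x)$, which may have zeros. Logarithms are natural, and $k\geq1$ unless stated otherwise.

For a set $M$ of attributes, $x_{-M}$ denotes the \emph{observation} obtained from $x$ by replacing the entries in $M$ with the symbol $\ast$. We write $x\in o$ if $x$ is a completion of the observation $o$, and we put $\Gamma_k(x)=\{x_{-M}\colon|M|\leq k\}$. For a non-negative function $f$ of the attributes, let $f(o)=\sum_{x\in o}f(x)$ and $|f|=\sum_xf(x)$.

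A \emph{$k$-mechanism} draws an observation from $\Gamma_k(x)$, with probabilities that may depend on $(c,x)$ in any way. In particular, we do not need the irrelevance assumption of \cite{cz}, which excludes a direct dependence on $c$. The mechanism is \emph{MAR} if the probability of $o$ is a number $\pi(o)$ that is the same for all $c$ and all $x\in o$. We call any non-negative function $\pi$ on the observations with at most $k$ missing values a \emph{packing} if
\begin{equation*}
\sum_{o\in\Gamma_k(x)}\pi(o)\leq1\quad\text{for all $x$}.
\end{equation*}
The MAR mechanisms are the packings for which equality holds. Every packing can be increased to a MAR mechanism, by giving the deficit at $x$ to the complete observation $x$.

\subsection{Three measures of error}
The worst-case error of a possibly randomised classifier $\delta$ is
\begin{equation*}
R_k(\delta)=\sum_{c,x}p(c,x)\max_{o\in\Gamma_k(x)}\Pr(\delta(o)\neq c).
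\end{equation*}
In the language of \cite{cz}, this is the upper probability of an error when the mechanism is modelled by a vacuous lower prevision. Let $R_k^*$ be its minimum over $\delta$. The \emph{naive classifier} selects a class that maximises $p(c,o)$, with ties broken in any fixed way, and $\Rnv_k$ denotes its worst-case error.

Under a MAR mechanism, the naive classifier is optimal. Its largest error under such mechanisms is
\begin{equation*}
\eps_k=\max_\pi\sum_o\pi(o)\Bigl[\sum_cp(c,o)-\max_cp(c,o)\Bigr].
\end{equation*}
Always hiding the same set $M$ is a MAR mechanism, so a union bound over $M$ gives
\begin{equation}
\label{eq:trivial}
\eps_k\leq R_k^*\leq\Rnv_k\leq\eps_k\sum_{j\leq k}\binom nj.
\end{equation}
We may therefore assume that $\eps_k>0$, and we write $\lambda=\log(1/\eps_k)$.

The factor in Eq.~\eqref{eq:trivial} is essentially the best possible for general priors. Take two equally likely classes and binary attributes. In class $0$, let $X$ be uniform on the vectors with exactly $k$ ones, and in class $1$, let $X$ be the zero vector. Every ambiguous observation has the zero vector as a completion, so $\eps_k=1/\bigl(2\binom nk\bigr)$. Now let the mechanism hide the ones if there are any, and a uniformly chosen set of $k$ attributes otherwise. The observation is then independent of the class, so $R_k^*=1/2$.

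\subsection{Sparse networks}
Suppose that $p$ is given by a Bayesian network \cite{pearl} on the class and the attributes. Its \emph{attribute graph} $G$ joins two attributes when they occur in a common table. This is the moral graph with the class node removed. A non-negative function \emph{factorises over $G$} if it is a product of non-negative factors, each depending only on the attributes in a clique of $G$. All the functions $p(c,\cdot)$ do so, and this is the only property of the network that our upper bounds use.

We use two measures of sparsity. The first is the maximum degree $\Delta$ of $G$. For the naive Bayes model, $\Delta=0$.

The second allows high degrees. An \emph{elimination forest} of a graph is a rooted forest on its vertices in which, of any two adjacent vertices of the graph, one is an ancestor of the other. Its \emph{height} is the largest number of vertices on a path descending from a root. Let $N_k$ be the least number of colours for the vertices of $G$ such that any $k$ or fewer colours together induce a subgraph with an elimination forest of height at most $k$. Ne\v{s}et\v{r}il and Ossona de Mendez proved that, for each $k$, $N_k$ is bounded on every proper minor-closed class of graphs \cite{no06}, and more generally on every class of bounded expansion \cite{no08}. So $N_k$ is bounded independently of $n$ when $G$ is planar or has bounded treewidth. This covers tree-augmented naive Bayes models, and polytrees with a bounded number of parents per node.

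\section{Classification with an unknown mechanism}
\label{sec:main}
All our upper bounds follow from one inequality for a pair of non-negative functions $f$ and $g$. Define
\begin{align*}
V_k(f,g)&=\sum\bigl\{f(x)\colon g(o)\geq f(o)\text{ for some }o\in\Gamma_k(x)\bigr\},\\
E_k(f,g)&=\max_\pi\sum_o\pi(o)\min\{f(o),g(o)\},
\end{align*}
where $\pi$ ranges over the packings. The first number is the $f$-mass of the cases that some mechanism can make look favourable to $g$. The second is the largest overlap between $f$ and $g$ that a MAR mechanism can produce.

\begin{theorem}[Comparison inequality]
\label{theo:comparison}
Let $f$ and $g$ factorise over $G$. Then for all $T\geq0$,
\begin{equation}
\label{eq:comparison}
V_k(f,g)\leq A_k(T)\left[E_k(f,g)+(|f|+|g|)\e^{-T}\right],
\end{equation}
where $A_k(T)$ is the smaller of the two numbers
\begin{equation*}
\bigl[60(\Delta+1)(1+T/k)\bigr]^k
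\quad\text{and}\quad
\gamma(k,r)\bigl[N_k(1+T+\log n)\bigr]^k,
\end{equation*}
and $\gamma(k,r)$ depends only on $k$ and $r$.
\end{theorem}

We prove this in Sections~\ref{sec:degree} and~\ref{sec:sparse}. Let us first draw the consequences.

\subsection*{Naive updating is nearly minimax}

\begin{theorem}
\label{theo:minimax}
For every Bayesian network and every $k\geq1$,
\begin{equation*}
\eps_k\leq R_k^*\leq\Rnv_k\leq2K^2A_k(\lambda)\,\eps_k.
\end{equation*}
\end{theorem}

\begin{proof}
Write $p_c=p(c,\cdot)$. If the true class is $c$ and the naive classifier errs at $o$, then $p_{c'}(o)\geq p_c(o)$ for some $c'\neq c$. Hence $\Rnv_k\leq\sum_{c\neq c'}V_k(p_c,p_{c'})$, where the sum is over ordered pairs. The smaller of $p_c(o)$ and $p_{c'}(o)$ is at most the bracket in the definition of $\eps_k$, so $E_k(p_c,p_{c'})\leq\eps_k$. Apply Eq.~\eqref{eq:comparison} with $T=\lambda$ and sum over the pairs. The result is at most $[K(K-1)+2(K-1)]A_k(\lambda)\eps_k\leq2K^2A_k(\lambda)\eps_k$.
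\end{proof}

Thus a sparse network that classifies very reliably under all MAR mechanisms also classifies reliably under all mechanisms, with no change to the network or to the inference algorithm. If only some of the attributes can go missing, $G$ may be replaced by the subgraph that they induce: apply Eq.~\eqref{eq:comparison} for each value of the other attributes, and add the results.

\subsection*{A credal classifier for all mechanisms}
A credal classifier returns a set of classes. Like conservative updating, the following one suspends judgement when the evidence may be misleading. Fix $\alpha\in(0,1)$. Since $A_j$ grows only polynomially, we can choose for each $j\geq1$ a threshold $u_j>1$ such that
\begin{equation*}
3KA_j(\log u_j)\leq\alpha2^{-j}u_j.
\end{equation*}
Given an observation $o$ with $j$ missing values (take $j=1$ if there are none), we \emph{discard} the class $c$ when $p(c',o)\geq u_j\,p(c,o)$ for some $c'\neq c$, and we return the remaining classes. Only the naive posterior is needed for this. By the first bound in Theorem~\ref{theo:comparison}, we may take $\log u_j=O(\log(K/\alpha)+j\log(\Delta+2))$.

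\begin{theorem}
\label{theo:credal}
Under every mechanism, however many attributes it hides, this classifier discards the true class with probability at most $\alpha$. Under every $k$-mechanism, it returns the true class and no other, except with probability at most $2K^2uA_k(\lambda)\eps_k$, where $u=\max_{j\leq k}u_j$.
\end{theorem}

\begin{proof}
The probability that the true class is discarded using threshold $u_j$ is at most $\sum_{c\neq c'}V_j(p_c,p_{c'}/u_j)$. The definition of a packing implies that $E_j(f,g)\leq|g|$. So Eq.~\eqref{eq:comparison} with $T=\log u_j$ bounds this sum by $3KA_j(\log u_j)/u_j\leq\alpha2^{-j}$. Summing over $j$ proves the first statement.

If the true class is $c$ and the output is not $\{c\}$, then $up_{c'}(o)\geq p_c(o)$ for some $c'\neq c$. Since $E_k(p_c,up_{c'})\leq u\eps_k$, the second statement follows as in the proof of Theorem~\ref{theo:minimax}.
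\end{proof}

The first statement extends the familiar bound $1/u$ on the probability of a misleading likelihood ratio of size $u$ \cite{royall} to selectively reported evidence. The second has no counterpart for conservative updating. In the example of the Introduction, that rule suspends judgement for half of all patients, although $\eps_1<10^{-9}$.

These theorems do not contradict \cite{cz}. For any single observation, there may be a mechanism under which the naive posterior is badly wrong. What we show is that no mechanism can make naive updating mislead us \emph{often}.

\section{Networks of bounded degree}
\label{sec:degree}
We begin with independent blocks of attributes. Hiding a block is of real use to the mechanism only if its value speaks strongly against $g$. Either such values are rare, so that the mechanism has little to choose from, or they are common, and then $f$ and $g$ hardly overlap.

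\begin{lemma}
\label{lem:product}
Let $f=a\prod_jP_j$ and $g=b\prod_jQ_j$, where $a,b>0$, and $P_j$ and $Q_j$ are mass functions for the $j$-th block. Let $\mathcal S$ be a non-empty family of sets of at most $k$ blocks, closed under taking subsets. Put
\begin{equation*}
d(S)=\sum_{x_{-S}}\min\{f(x_{-S}),g(x_{-S})\},\qquad d=\max_{S\in\mathcal S}d(S).
\end{equation*}
Then for all $T\geq0$, the $f$-mass of those $x$ for which $g(x_{-S})\geq f(x_{-S})$ for some $S\in\mathcal S$ is at most
\begin{equation*}
[8\e(1+T/k)]^k\left[d+(a+b)\e^{-T}\right].
\end{equation*}
\end{lemma}

\begin{proof}
Call block $j$ \emph{adverse} at $x$ if $Q_j(x_j)<P_j(x_j)/4$. Let $w_j$ be the $P_j$-probability of this event, and let $W=\sum_jw_j$.

Suppose that $g(x_{-S})\geq f(x_{-S})$. Let $S'$ consist of the adverse blocks in $S$, and let $m=|S'|$. Revealing the other blocks of $S$ leaves $g(x_{-S'})\geq4^{m-k}f(x_{-S'})$. For a fixed $S'$, this inequality does not involve the values of the blocks in $S'$. By independence, the $f$-mass of those $x$ where it holds and all blocks in $S'$ are adverse is at most $4^{k-m}d(S')\prod_{j\in S'}w_j$.

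Next, observe that
\begin{equation*}
\sum\sqrt{P_jQ_j}=1-\tfrac12\sum\bigl(\sqrt{P_j}-\sqrt{Q_j}\bigr)^2\leq1-w_j/8.
\end{equation*}
A minimum is at most a geometric mean, and $S'$ contributes at most $k$ to $W$. So $d(S')\leq(a+b)\e^{-(W-k)/8}$. Put $v=8(1+T/k)$. Summing over $S'$, we find that the mass to be bounded is at most
\begin{equation*}
\sum_{m=0}^k4^{k-m}\frac{W^m}{m!}\cdot\min\bigl\{d,(a+b)\e^{-(W-k)/8}\bigr\},
\end{equation*}
and the sum over $m$ is at most $v^k\e^{W/v}$, because $v\geq4$.

Let $W_0=k+8T$, so that $W_0/v\leq k$. If $W\leq W_0$, the mass is at most $(\e v)^kd$. If $W>W_0$, then $v\geq8$ gives $W/v-(W-k)/8\leq W_0/v-T\leq k-T$, and the mass is at most $(\e v)^k(a+b)\e^{-T}$.
\end{proof}

To reduce a network to independent blocks, we condition on a random set of attributes. This is the random separation method of Cai, Chan and Chan \cite{ccc}, used here for counting, in the manner of Clarkson and Shor \cite{cs}.

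\begin{proof}[Proof of the first bound in Theorem~\ref{theo:comparison}]
For each $x$ counted in $V_k(f,g)$, fix a set $M(x)$ of at most $k$ attributes such that $g(x_{-M(x)})\geq f(x_{-M(x)})$. Let $Z$ contain each attribute independently with probability $\rho=1/(\Delta+1)$. A set $M$ of at most $k$ attributes is a union of connected components of the induced graph $G[Z]$ with probability at least
\begin{equation}
\label{eq:separation}
\bigl[\rho(1-\rho)^\Delta\bigr]^{|M|}\geq[\e(\Delta+1)]^{-k}.
\end{equation}

Now fix $Z$ and the values $x_{-Z}$. Every clique meets at most one component of $G[Z]$, so $f$ and $g$ become products over these components. If either of them vanishes identically, these values contribute nothing to $V_k(f,g)$. Otherwise, apply Lemma~\ref{lem:product} with the components as blocks, and with $\mathcal S$ the sets of components that contain at most $k$ attributes in total.

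Consider the mechanism that looks at $x_{-Z}$ and then hides a set $S$ for which $d(S)=d$. It is MAR, because it looks only at values that stay observed. So the numbers $d$, summed over $x_{-Z}$, add up to at most $E_k(f,g)$. The numbers $a+b$ add up to at most $|f|+|g|$. Consequently, for every $Z$, the $f$-mass of those $x$ for which $M(x)$ is a union of components of $G[Z]$ is at most
\begin{equation*}
[8\e(1+T/k)]^k\left[E_k(f,g)+(|f|+|g|)\e^{-T}\right].
\end{equation*}
Average over $Z$, use Eq.~\eqref{eq:separation}, and note that $8\e^2<60$.
\end{proof}

\section{Networks with nodes of high degree}
\label{sec:sparse}
The previous argument fails even for trees. A node with many neighbours is unlikely to be separated from them, and once it is hidden, its neighbours become dependent. We shall instead keep track of several likelihood ratios at once, one for each value of the hidden nodes above a given node. We show that whatever a mechanism can do to these ratios can also be done with a set from a short list. The probabilities of being on the list will then provide the MAR mechanism that we need.

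\subsection*{Shortlists}
Let $F$ be a rooted forest on at most $n$ attributes. A function is \emph{$F$-structured} if it is a product of non-negative factors, each depending only on the attributes along one path descending from a root. A set of attributes is \emph{admissible} if it has at most $k$ members and contains all their ancestors.

Let $P,Q_1,\dots,Q_s$ be $F$-structured mass functions, and let $X$ have mass function $P$. For an observation with $P(o)>0$, put $\Lambda_i(o)=Q_i(o)/P(o)$. A \emph{shortlist} assigns to every $x$ a family $\LL(x)$ of admissible sets that includes the empty set. Its \emph{weights} are
\begin{equation*}
w(x_{-M})=P\bigl(M\in\LL(X)\bigm\vert X_{-M}=x_{-M}\bigr),
\end{equation*}
with $w(o)=0$ if $P(o)=0$. We say that the shortlist \emph{$(B,\eta)$-covers} $x$ if for every admissible $M$ there is some $M'\in\LL(x)$ with $|M'|\leq|M|$ and
\begin{equation*}
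\frac1B\leq\frac{\Lambda_i(x_{-M})+\eta}{\Lambda_i(x_{-M'})+\eta}\leq B,\qquad i=1,\dots,s.
\end{equation*}

\begin{lemma}[Shortlist lemma]
\label{lem:shortlist}
For all $k\geq0$, $r$ and $s$ there is a number $B\geq1$ with the following property. For all $F$, $P,Q_1,\dots,Q_s$ as above and all $T\geq1+\log n$, there is a shortlist such that
\begin{enumerate}[(a)]
\item $X$ is $(B,\e^{-T})$-covered, except with probability at most $B\e^{-T}$;
\item $\sum_MT^{-|M|}w(x_{-M})\leq B$ for every $x$, including those with $P(x)=0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:shortlist}.

\subsection*{From shortlists to a MAR mechanism}

\begin{proof}[Proof of the second bound in Theorem~\ref{theo:comparison}]
Put $T_1=1+T+\log n$ and $\eta=\e^{-T_1}$, and let $B$ be given by Lemma~\ref{lem:shortlist} for $s=1$.

First suppose that $f$ and $g$ are $F$-structured. Let $V^F$ be the $f$-mass of those $x$ for which $g(x_{-M})\geq f(x_{-M})$ for some admissible $M$. We claim that there is a packing $\pi$ such that
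\begin{equation}
\label{eq:forest}
V^F\leq2B^2T_1^k\sum_o\pi(o)\min\{f(o),g(o)\}+2B(|f|+|g|)\eta.
\end{equation}
This is trivial if $|g|=0$ or $|f|\leq2B\eta|g|$. Otherwise, take the shortlist for $P=f/|f|$ and $Q_1=g/|g|$, with parameter $T_1$. If $x$ is covered and counted in $V^F$, then some $M'\in\LL(x)$ satisfies
\begin{equation*}
\Lambda_1(x_{-M'})\geq\frac{|f|}{B|g|}-\eta\geq\frac{|f|}{2B|g|},
\end{equation*}
that is, $f(x_{-M'})\leq2Bg(x_{-M'})$. Now, for an observation $o$ with missing set $M'$, the $f$-mass of those $x\in o$ with $M'\in\LL(x)$ is exactly $w(o)f(o)$. By~(a),
\begin{equation*}
V^F\leq B\eta|f|+2B\sum_ow(o)\min\{f(o),g(o)\}.
\end{equation*}
By~(b), $\pi=w/(BT_1^k)$ is a packing. This proves Eq.~\eqref{eq:forest}.

For general $G$, fix a colouring with $N_k$ colours as in Section~\ref{sec:basic}. Draw $k$ colours independently and uniformly, and take an elimination forest of height at most $k$ for the subgraph they induce. Let $Z$ contain each vertex of this forest independently with probability $1/2$, and let $F$ be the forest on $Z$ with the inherited ancestor relation. A set $M$ of at most $k$ attributes is admissible in $F$ if its colours are drawn, its members are put in $Z$, and their other ancestors are not. The last two conditions concern at most $k^2$ vertices. So $M$ is admissible with probability at least $N_k^{-k}2^{-k^2}$.

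Fix $Z$ and $F$. The vertices of a clique that lie in $Z$ are on one path descending from a root. Hence $f$ and $g$ become $F$-structured once $x_{-Z}$ is fixed, and Eq.~\eqref{eq:forest} applies. The packings obtained for different values of $x_{-Z}$ concern disjoint sets of completions, so together they form a single packing. Summing over $x_{-Z}$ and averaging over $Z$ and $F$, as in Section~\ref{sec:degree}, gives
\begin{equation*}
N_k^{-k}2^{-k^2}V_k(f,g)\leq2B^2T_1^kE_k(f,g)+2B(|f|+|g|)\eta.
\end{equation*}
We may therefore take $\gamma(k,r)=2^{k^2+1}B^2$.
\end{proof}

\section{The limits of the comparison}
\label{sec:limits}
The networks in this section have two classes and binary attributes. The mechanisms depend on the attributes only, so the irrelevance assumption of \cite{cz} does not exclude them. We write $\theta_c$ for the prior probability of class $c$.

\subsection*{No classifier has a better guarantee}
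The next result shows that, up to a constant factor per missing attribute, the first bound has the right dependence on $\Delta$, $k$ and $\lambda$ together, once $\lambda/k$ is of order $\Delta$ or larger.

\begin{theorem}
\label{theo:lower-degree}
For all integers $k\geq1$ and $m\geq D\geq1$, there is a network with $\Delta=2D$ and $mk/2\leq\lambda\leq2mk$ for which
\begin{equation*}
R_k^*\geq\left(\frac{\Delta\lambda}{8k}\right)^k\eps_k.
\end{equation*}
\end{theorem}

\begin{proof}
Take $k$ disjoint copies of a simple $D$-regular bipartite graph with $2m$ vertices, and let there be one attribute for each edge and each vertex. The edge bits are independent and fair in both classes. In class $0$, so are the vertex bits. In class $1$, each vertex bit is the parity of the incident edge bits. The attribute graph has maximum degree $2D$.

Call $x$ \emph{consistent} if all these parities hold. A fraction $\sigma=4^{-mk}$ of all vectors is consistent. Let $H=(mD)^k$ and choose $\theta_1=H\sigma\theta_0$. Since $H\sigma\leq1/4$, we have $\theta_0\geq4/5$. With $\kappa=\theta_02^{-n}$, we have $p(0,x)=\kappa$ for all $x$, and $p(1,x)=H\kappa$ for consistent $x$.

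The error with complete observations is $\sigma\theta_0$. Moreover, every $o$ with $p(1,o)>0$ has a consistent completion, and $p(0,o)\leq2^k\kappa$. The packing constraints at the consistent vectors therefore give
\begin{equation*}
\sigma\theta_0\leq\eps_k\leq2^k\sigma\theta_0,
\end{equation*}
and the bounds on $\lambda$ follow.

Now consider the following mechanism. If $x$ is consistent, it hides one uniformly chosen edge bit in each copy. If $x$ arises from a consistent vector by flipping one edge bit in each copy, it hides the flipped bits, which the violated parities identify. Otherwise it hides nothing. This produces $H\sigma2^n$ different incomplete observations, and each of them occurs jointly with either class with probability at least $\kappa$. So every classifier errs with probability at least $H\sigma\theta_0\geq(mD/2)^k\eps_k$. Finally, $mD/2\geq\Delta\lambda/(8k)$.
\end{proof}

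\subsection*{The size of the network matters for forests}

\begin{theorem}
\label{theo:lower-forest}
For each $k\geq2$ there are arbitrarily large networks whose attribute graph is a forest, and for which $\Rnv_k\geq1/2$ while $\eps_k\leq R_k^*=O((\log n)^{1-k})$.
\end{theorem}

\begin{proof}
Let $m$ be large, $H=\binom m{k-1}$ and $J=\lceil2^m/H\rceil$. Take $J$ stars with $m$ leaves each. The leaves of a star are independent fair bits if its centre is $0$, and are all $1$ if its centre is $1$. In class $0$, all centres are $0$. In class $1$, each centre is $1$ with probability $1/J$, independently. Let $\theta_1/\theta_0=2^{k+2}/H$. Always answering $0$ shows that $R_k^*\leq\theta_1=O(m^{1-k})$, and $\log n=O(m)$.

In class $0$, some star has exactly $k-1$ leaves equal to $0$, with probability at least $1-1/\e$. Hide these leaves and their centre. The naive likelihood ratio in favour of class $1$ is then at least
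\begin{equation*}
(1-1/J)^{J-1}\,2^{m-k+1}/J\geq2^{-k}H/\e,
\end{equation*}
so the naive posterior odds are at least $4/\e>1$. Hence $\Rnv_k\geq\theta_0(1-1/\e)\geq1/2$ for large $m$.
\end{proof}

\subsection*{Small tables are not enough}
A network with few parents per node may still have a dense attribute graph. One might hope that a bound polynomial in $\lambda+\log n$ holds for all such networks. This is false, for every classifier and even for $k=1$.

\begin{theorem}
\label{theo:lower-tables}
There is a constant $c_0>0$, and there are arbitrarily large networks with binary variables and at most four parents per node, for which $\lambda=O(\sqrt{\log n})$ and
\begin{equation*}
R_1^*\geq\exp\bigl(c_0\sqrt{\log n}\bigr)\,\eps_1.
\end{equation*}
\end{theorem}

The construction is in Appendix~\ref{app:tables}.

\section{Conclusions}
\label{sec:conclusions}
Ignorance about the incompleteness mechanism can leave the posterior for a given observation completely undetermined. In a sparse Bayesian network, its effect on the overall frequency of errors is much smaller. A false MAR assumption costs a logarithmic factor for each missing attribute, and on networks of bounded degree no rule can guarantee a cost of smaller order. Where caution is required, a threshold on the naive posterior odds protects against all mechanisms at once.

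The comparison is informative when the network is reliable under MAR and the number of missing attributes is moderate. We have not optimised the constants, and $\gamma(k,r)$ grows very quickly with $k$. Nodes that are never observed must either be counted in $k$, or be summed out before $G$ is formed. This restriction is real: the example in Section~\ref{sec:basic} is generated by a chain of unobserved counters.

Two gaps remain. For forests, Theorems~\ref{theo:minimax} and~\ref{theo:lower-forest} place the exponent of $\log n$ between $k-1$ and $k$. For arbitrary networks with small tables, we have only the lower bound of Theorem~\ref{theo:lower-tables}. We do not know whether the ratio $\Rnv_k/\eps_k$ is $n^{o(1)}$ for such networks when $k$ is fixed and $\lambda=O(\log n)$.

\appendix
\section{Proof of the shortlist lemma}
\label{app:shortlist}
We use induction on $k$, for all $s$ simultaneously. If $k=0$ or $F$ is empty, take $\LL(x)=\{\emptyset\}$. Let $k\geq1$ and $\eta=\e^{-T}$. Constants implied by $O(\cdot)$ depend only on $k$, $r$ and $s$. We first treat a single tree, and then an arbitrary forest.

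\subsection*{A single tree}
For a tree we prove~(a), together with the stronger bound
\begin{equation}
\label{eq:tree-load}
\sum_{M\neq\emptyset}T^{1-|M|}w(x_{-M})=O(1)\quad\text{for every $x$}.
\end{equation}
Write $x=(a,y)$, where $a$ is the value of the root, and let $F'$ be the forest that remains when the root is deleted. A non-empty admissible set consists of the root and a set $M$ that is admissible in $F'$, with $k-1$ in place of $k$.

For each $a$ with $P(a)>0$, apply the induction hypothesis to $F'$, with parameter $2T$. The reference mass function is $P(\cdot\vert a)$. The alternatives are all the mass functions $P(\cdot\vert a')$ and $Q_i(\cdot\vert a')$ that are defined. They are $F'$-structured, and there are at most $(s+1)r$ of them. We obtain a shortlist $\LL_a$ with weights $w_a$. Let $\LL(a,y)$ consist of the empty set and the members of $\LL_a(y)$ with the root added. The weight of the observation that hides the root and $M$ is
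\begin{equation*}
\sum_aP(a\vert y_{-M})\,w_a(y_{-M})\leq\sum_aw_a(y_{-M}),
\end{equation*}
so Eq.~\eqref{eq:tree-load} follows from~(b) for the shortlists $\LL_a$.

Except with probability $O(\eta)$, the value $(a,y)$ of $X$ has $P(a)\geq\eta$, and $y$ is $(O(1),\eta^2)$-covered by $\LL_a$. Assume this. When the root and $M$ are hidden, $\Lambda_i=U_i/U_0$, where
\begin{equation*}
U_i=\frac{Q_i(y_{-M})}{P(y_{-M}\vert a)},\qquad
U_0=\frac{P(y_{-M})}{P(y_{-M}\vert a)}\geq P(a)\geq\eta.
\end{equation*}
Both are convex combinations of the ratios that $\LL_a$ keeps track of. So when $M$ is replaced by its representative in $\LL_a(y)$, the numbers $U_i+\eta^2$ and $U_0+\eta^2$ change by bounded factors. Before and after the replacement, $\eta^2\leq\eta U_0\leq U_0$. Hence $U_0$ and $U_i+\eta U_0$ also change by bounded factors, and so does $\Lambda_i+\eta=(U_i+\eta U_0)/U_0$. This proves~(a) for a tree.

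\subsection*{An arbitrary forest}
Index the trees by $j$, so that $P=\prod_jP_j$ and $Q_i=\prod_jQ_{ij}$. Write $x_j$ and $M_j$ for the parts of $x$ and $M$ in tree $j$. There are at most $(n+1)^k\leq\e^{kT}$ admissible sets. Put
\begin{equation*}
h_{ij}=\sum_{x_j}\Bigl(\sqrt{P_j(x_j)}-\sqrt{Q_{ij}(x_j)}\Bigr)^2\leq2.
\end{equation*}

\smallskip\noindent
\emph{Step 1: removing distant alternatives.}
An admissible set $M$ meets at most $k$ trees, so
\begin{equation*}
\EE\sqrt{\Lambda_i(X_{-M})}\leq\prod_{j\colon M_j=\emptyset}(1-h_{ij}/2)\leq\exp\Bigl(k-\tfrac12\sum_jh_{ij}\Bigr).
\end{equation*}
Suppose that $\sum_jh_{ij}\geq(4k+3)T$. By Markov's inequality and a union bound, $\Lambda_i(X_{-M})\leq\eta$ for all admissible $M$, except with probability at most $\eta$. On this event, the covering condition for the index $i$ holds with constant $2$, whatever $M'$ is. We may therefore drop all such indices. For the remaining ones, $h_j=\sum_ih_{ij}$ satisfies
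\begin{equation}
\label{eq:near}
\sum_jh_j=O(T).
\end{equation}

\smallskip\noindent
\emph{Step 2: pruning the lists of the trees.}
Apply the result for a single tree to each tree $j$, with parameter $T'=(k^2+k+1)T$, and put $\eta'=\e^{-T'}$. Call an observation $o$ of tree $j$ \emph{flat} if $Q_{ij}(o)/P_j(o)\in[1/2,2]$ for all $i$. Among the members of the list at $x_j$ that give a flat observation, keep only one, of smallest size. Keep all other members. The empty set survives, the weights do not increase, and the covering constant is multiplied by at most $4$.

Let $\LL_j$ be the pruned shortlist and $w_j$ its weights, and put
\begin{equation*}
W_j(x_j)=\sum_{M_j\neq\emptyset}T^{1-|M_j|}\,w_j\bigl((x_j)_{-M_j}\bigr).
\end{equation*}
By Eq.~\eqref{eq:tree-load}, there is a constant $c_1$ such that $W_j(x_j)\leq c_1$ for every $x_j$.

\smallskip\noindent
\emph{Step 3: the mean of $W_j$ is $O(h_j)$.}
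Let $\phi_j(x_j)=\sum_i\bigl(\sqrt{P_j(x_j)}-\sqrt{Q_{ij}(x_j)}\bigr)^2$, so that $|\phi_j|=h_j$. If $o$ is not flat, then for some $i$,
\begin{equation}
\label{eq:nonflat}
P_j(o)\leq12\Bigl(\sqrt{P_j(o)}-\sqrt{Q_{ij}(o)}\Bigr)^2\leq12\,\phi_j(o),
\end{equation}
where the last step is the triangle inequality for the Euclidean norm on the completions of $o$. Now $\EE W_j(X_j)$ is the sum of $T^{1-|M_j|}w_j(o)P_j(o)$ over the incomplete observations $o$ of tree $j$, with $M_j$ the missing set of $o$. By Eq.~\eqref{eq:nonflat}, those that are not flat contribute at most
\begin{equation*}
12\sum_{x_j}\phi_j(x_j)W_j(x_j)\leq12c_1h_j.
\end{equation*}
The flat ones contribute at most the expected number of non-empty members of $\LL_j(X_j)$ that give a flat observation. After pruning there is at most one such member, and there is none if the complete observation $X_j$ is itself flat. By Eq.~\eqref{eq:nonflat} for complete observations, this contribution is at most $12h_j$.

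Together with Eq.~\eqref{eq:near}, this gives $\sum_j\EE W_j=O(T)$. The $W_j(X_j)$ are independent and lie in $[0,c_1]$, so $\EE\exp(\sum_jW_j/c_1)\leq\exp(2\sum_j\EE W_j/c_1)$. Hence there is a constant $c_2$ such that
\begin{equation}
\label{eq:concentration}
P\Bigl(\sum_jW_j(X_j)>c_2T\Bigr)\leq\eta.
\end{equation}

\smallskip\noindent
\emph{Step 4: the shortlist for $F$, and property~(b).}
If $\sum_jW_j(x_j)\leq c_2T$, let $\LL(x)$ consist of the admissible sets $M$ with $M_j\in\LL_j(x_j)$ for all $j$. Otherwise let $\LL(x)=\{\emptyset\}$.

Fix any $x$. If $w(x_{-M})=0$ for all $M\neq\emptyset$, then~(b) is trivial. If not, $x$ agrees outside at most $k$ trees with a vector of the first kind, so $\sum_jW_j(x_j)\leq c_2T+kc_1$. The trees remain independent given an observation, so
\begin{equation*}
w(x_{-M})\leq\prod_{j\colon M_j\neq\emptyset}w_j\bigl((x_j)_{-M_j}\bigr).
\end{equation*}
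Consequently,
\begin{equation*}
\sum_MT^{-|M|}w(x_{-M})\leq\prod_j\Bigl(1+\frac{W_j(x_j)}T\Bigr)\leq\exp(c_2+kc_1).
\end{equation*}

\smallskip\noindent
\emph{Step 5: property~(a).}
Put $Y=\e^{(k+1)T}$, so that $Y^k\eta'=\eta$. Consider the ratios $Q_{ij}(o)/P_j(o)$, where $o$ hides an admissible, possibly empty, subset of tree $j$ in $X_j$. Consider also the products $\prod_{j\notin J}Q_{ij}(X_j)/P_j(X_j)$, where $J$ is a set of at most $k$ trees. These are $O(\e^{kT})$ non-negative random variables, each with mean at most one. So, except with probability $O(\eta)$, all of them are at most $Y$. Except with probability $O(n\eta')=O(\eta)$, every $X_j$ is $(O(1),\eta')$-covered by $\LL_j$. Let $x$ have both properties, and let it lie outside the event in Eq.~\eqref{eq:concentration}.

Given an admissible $M$, let $J$ be the set of trees that it meets. Replace each $M_j$, $j\in J$, by its representative in $\LL_j(x_j)$. The union $M'$ of the representatives belongs to $\LL(x)$, and $|M'|\leq|M|$. For each $i$ we can write
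\begin{equation*}
\Lambda_i(x_{-M})=U\prod_{j\in J}v_j,\qquad\Lambda_i(x_{-M'})=U\prod_{j\in J}v_j',
\end{equation*}
where $U$, $v_j$ and $v_j'$ are at most $Y$, and $v_j+\eta'$ and $v_j'+\eta'$ agree up to a bounded factor. Expanding the product gives
\begin{equation*}
\Lambda_i(x_{-M})\leq O(1)\,U\prod_{j\in J}(v_j'+\eta')\leq O(1)\bigl[\Lambda_i(x_{-M'})+Y^k\eta'\bigr].
\end{equation*}
The same holds with $M$ and $M'$ interchanged. Since $Y^k\eta'=\eta$, the vector $x$ is $(O(1),\eta)$-covered. This proves~(a) and completes the induction.\qed

\section{A network with small tables}
\label{app:tables}
This appendix proves Theorem~\ref{theo:lower-tables}. We want to reproduce the example of Section~\ref{sec:basic} with $k=1$, so we need many bits of which at most one equals $1$. The other nodes must not reveal which one it is. We obtain such sets of bits by repeatedly trying to merge two smaller ones and keeping a successful attempt. The same idea is used to fuse W~states in quantum optics \cite{ozdemir}.

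\subsection*{The construction}
Let $L$ be large and $m=2^L$. We define \emph{units} of levels $0,\dots,L$. A unit contains independent fair \emph{source bits}, and \emph{auxiliary nodes} that are deterministic functions of their parents. The auxiliary nodes include an output \emph{flag} for each source bit.

A unit of level $0$ is a single source bit, with flag $1$. A unit of level $\ell+1$ contains $m^2$ disjoint pairs of units of level $\ell$. For each pair, and each choice of one source bit from either member, there is a test node. It equals $1$ exactly when both bits and both their flags equal $1$. A pair \emph{passes} if all its tests are $0$. The new unit flags the bits that are flagged in the first pair that passes, and no others. If no pair passes, the unit \emph{fails} and flags nothing. The new flags are computed from the tests and the old flags by gates with at most two parents.

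The unit of level $L$ has $S=(2m^2)^L=2^{L(2L+1)}$ source bits and $O(LS^2)$ nodes. Finally, each source bit receives two \emph{read-out} nodes. In class $0$, both equal $0$. In class $1$, both equal the product of the bit and its final flag. Every node has at most four parents, and $\log n=\Theta(L^2)$. The class has prior probabilities $\theta_0=1/(m+1)$ and $\theta_1=m\theta_0$.

\subsection*{The distribution of the flagged bits}
Fix attainable values for the auxiliary nodes of a unit of level $\ell$, such that neither it nor any unit inside it fails. We claim that exactly $2^\ell$ bits are flagged, and that the source vectors producing these values form a Cartesian product. One factor consists of all vectors with at most one $1$ on the flagged bits, and the other is a set of vectors on the remaining bits.

This is clear for $\ell=0$. In the induction step, the selected pair passes exactly when its two members do not both contain a flagged $1$. All other new tests involve only bits that end up unflagged. This proves the claim.

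It also follows that, given the auxiliary nodes of the lower levels and no failure among them, the pairs pass independently. Each does so with probability $(2t+1)/(t+1)^2\geq1/m$, where $t=2^\ell\leq m/2$. There are at most $S$ units of positive level, so some unit fails with probability at most $S\e^{-m}$. For large $L$ this is at most $1/(m+1)$.

In the absence of failures, call a source vector a \emph{centre} if all $m$ flagged bits are $0$, and a \emph{leaf} otherwise. By the claim, flipping a flagged bit of a centre changes no auxiliary node, and every leaf arises in this way from exactly one centre. So the centres have total probability between $1/(2(m+1))$ and $1/(m+1)$, and the leaves have total probability at least $1/2$.

\subsection*{The two errors}
Let $o$ have at most one missing value, with $p(0,o)>0$ and $p(1,o)>0$. Since the read-outs come in pairs, $o$ has a completion that is possible in class $1$ and has all read-outs equal to $0$. Such a completion comes from a centre or from a failure, so there are at most $2^{S+1}/(m+1)$ of them in all. Moreover, $p(0,o)\leq2\theta_02^{-S}$. The packing constraints at these completions bound $\eps_1$ from above, and the centres give an error even with complete observations. We find that
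\begin{equation*}
\frac{\theta_0}{2(m+1)}\leq\eps_1\leq\frac{4\theta_0}{m+1}.
\end{equation*}
In particular, $\lambda=O(L)=O(\sqrt{\log n})$.

Now let the mechanism hide a uniformly chosen flagged bit at a centre, and the flagged $1$ at a leaf. Each leaf in class $0$ has probability $\theta_02^{-S}$ and produces its own observation. The same observation arises from the corresponding centre in class $1$, with probability $\theta_12^{-S}/m=\theta_02^{-S}$. So every classifier errs with probability at least $\theta_0/2\geq m\eps_1/8$. Since $m=2^L=\exp(\Theta(\sqrt{\log n}))$, the theorem follows.\qed

\begin{thebibliography}{99}
\bibitem{az} A.~Antonucci and M.~Zaffalon. Fast algorithms for robust classification with Bayesian nets. \emph{International Journal of Approximate Reasoning}, 44:200--223, 2007.
\bibitem{bcm} A.~N. Bhagoji, D.~Cullina, and P.~Mittal. Lower bounds on adversarial robustness from optimal transport. In \emph{Advances in Neural Information Processing Systems 32}, 2019.
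\bibitem{ccc} L.~Cai, S.~M. Chan, and S.~O. Chan. Random separation: a new method for solving fixed-cardinality optimization problems. In \emph{Parameterized and Exact Computation (IWPEC)}, 2006.
\bibitem{cs} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry}, 4:387--421, 1989.
\bibitem{cz} G.~de Cooman and M.~Zaffalon. Updating beliefs with incomplete observations. \emph{Artificial Intelligence}, 159:75--125, 2004.
\bibitem{fms} U.~Feige, Y.~Mansour, and R.~E. Schapire. Learning and inference in the presence of corrupted inputs. In \emph{Conference on Learning Theory (COLT)}, 2015.
\bibitem{gr} A.~Globerson and S.~Roweis. Nightmare at test time: robust learning by feature deletion. In \emph{International Conference on Machine Learning (ICML)}, 2006.
\bibitem{gh03} P.~D. Gr\"unwald and J.~Y. Halpern. Updating probabilities. \emph{Journal of Artificial Intelligence Research}, 19:243--278, 2003.
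\bibitem{gh11} P.~D. Gr\"unwald and J.~Y. Halpern. Making decisions using sets of probabilities: updating, time consistency, and calibration. \emph{Journal of Artificial Intelligence Research}, 42:393--426, 2011.
\bibitem{huber} P.~J. Huber. A robust version of the probability ratio test. \emph{Annals of Mathematical Statistics}, 36:1753--1758, 1965.
\bibitem{mrt} Y.~Mansour, A.~Rubinstein, and M.~Tennenholtz. Robust probabilistic inference. In \emph{ACM--SIAM Symposium on Discrete Algorithms (SODA)}, 2015.
\bibitem{no06} J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. \emph{European Journal of Combinatorics}, 27:1022--1041, 2006.
\bibitem{no08} J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez. Grad and classes with bounded expansion I. Decompositions. \emph{European Journal of Combinatorics}, 29:760--776, 2008.
\bibitem{ommen} T.~van Ommen, W.~M. Koolen, T.~E. Feenstra, and P.~D. Gr\"unwald. Robust probability updating. \emph{International Journal of Approximate Reasoning}, 74:30--57, 2016.
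\bibitem{ozdemir} \c{S}.~K. \"Ozdemir, E.~Matsunaga, T.~Tashima, T.~Yamamoto, M.~Koashi, and N.~Imoto. An optical fusion gate for W-states. \emph{New Journal of Physics}, 13:103003, 2011.
\bibitem{pearl} J.~Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.
\bibitem{royall} R.~Royall. On the probability of observing misleading statistical evidence. \emph{Journal of the American Statistical Association}, 95:760--768, 2000.
\bibitem{rubin} D.~B. Rubin. Inference and missing data. \emph{Biometrika}, 63:581--592, 1976.
\bibitem{shafer} G.~Shafer. Conditional probability. \emph{International Statistical Review}, 53:261--277, 1985.
\bibitem{vpj} S.~Vallinayagam, A.~Pensia, and V.~Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741, 2026.
\bibitem{zm} M.~Zaffalon and E.~Miranda. Conservative inference rule for uncertain reasoning under incompleteness. \emph{Journal of Artificial Intelligence Research}, 34:757--821, 2009.
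\end{thebibliography}

\end{document}
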